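# Biased Digits and Random Weights Suffice for Kolmogorov's Theorem

Claude

*Autonomous unpublished manuscript*

**We give a short proof of Kůrková's sigmoidal version of Kolmogorov's superposition theorem for continuous functions on the $n$-dimensional cube, with $m\ge 2n+1$ terms and a single outer function. Up to additive constants, the inner functions are the distribution functions of numbers with independent, strongly biased digits in base $m$. Almost every weight vector in $[0,1]^n$ works with them. The proof needs no shifted systems of cubes, no rationally independent numbers, no inductive adjustment of the inner functions, and no category argument.**

Kolmogorov (1957) proved that every continuous function on the cube $I^n=[0,1]^n$ can be built from continuous functions of one variable by addition and composition. Lorentz (1962) showed that one outer function is enough, and Sprecher (1965) that the inner functions within each term can be taken proportional. With $m\ge 2n+1$ terms, which we number from zero, the representation becomes

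$$f(x_1,\dots,x_n)=\sum_{q=0}^{m-1}\varphi\left[\sum_{p=1}^{n}w_p\,\psi_q(x_p)\right] \tag{1.1}$$

where only $\varphi$ depends on $f$.

Hecht-Nielsen (1987) read such formulas as neural networks. Girosi and Poggio (1989) objected that the functions in them are unlike those computed by network units, and Kůrková (1991, 1992) answered by means of the following notion. A function $\sigma:\mathbb R\to[0,1]$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. It need not be continuous or monotone. A finite sum $\sum_i c_i\,\sigma(\lambda_i t+b_i)$ is a *staircase-like function of type $\sigma$*. Her main theorem says that, for any sigmoidal $\sigma$, equation 1.1 holds with $\varphi$ and the $\psi_q$ uniform limits of such functions, the weights being allowed to depend on $q$ as well as on $p$.

The difficulty lies in equation 1.1 itself. Kůrková adapted Kolmogorov's inductive construction, and another constructive proof is given by Braun and Griebel (2009). The simplest proof known to us is that of Hedberg (1971) and Kahane (1975). See Dzhenzher and Skopenkov (2021) for a modern exposition of the theorem, and Dzhenzher (2026) for a recent use of the Hedberg–Kahane method. That method obtains the inner functions in three stages:

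1. At each scale it builds $m$ shifted systems of small cubes separated by gaps.
2. It perturbs arbitrary inner functions so that they take distinct constant rational values on the edges of these cubes. Rationally independent weights then tell the cubes apart.
3. It shows that the resulting approximation property is open, and applies Baire's theorem in a function space, over a countable dense set of functions $f$, to find inner functions that serve every $f$.

We shall replace all three stages by one formula and two short observations (Lemmas 1 and 2). Fix $n\ge2$ and $m\ge 2n+1$, and put $a=m^{-m}$. For $q=0,\dots,m-1$, let $X_q\in I$ be a random number whose digits in base $m$ are independent. Each digit takes each value other than $q$ with probability $a^4$, and takes the value $q$ with the remaining probability. Define

$$\psi_q(t)=2q+\Pr(X_q\le t),\qquad t\in I. \tag{1.2}$$

Every infinite string of digits has probability zero, so $X_q$ has no atoms. Every finite initial string has positive probability. Hence $\psi_q$ is a continuous, strictly increasing map of $I$ onto $[2q,2q+1]$.

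To see the idea, consider the interval of numbers that begin with $k$ given digits. The function $\psi_q$ is almost flat there unless $q$ holds a majority among these digits, and *two different digits cannot both hold a majority*. So, for all but $n$ values of $q$, the vector $(\psi_q(x_1),\dots,\psi_q(x_n))$ is extremely close to a certain finite set. A random weighted sum keeps the points of this set well apart, and we can then recover $f$ approximately by linear interpolation.

Several ingredients are borrowed. Functions of the kind in equation 1.2 are classical; see Salem (1943) for base two. The volume estimate in Lemma 2 is the usual one in the study of generic projections (Sauer *et al.* 1991; Hunt and Kaloshin 1999). Letting $m-n$ accurate terms outweigh $n$ inaccurate ones and then correcting the error repeatedly is Kolmogorov's device, and the category proof ends in the same way. Lemma 4 is a standard fact about one variable (compare Kůrková 1992). What we have not found in the literature is the use of biased digits and random weights in place of the three stages above. Everything we need is proved below.

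**Theorem 1.** *Let $n\ge2$ and $m\ge2n+1$, let $\sigma$ be any sigmoidal function, and let $\psi_0,\dots,\psi_{m-1}$ be given by equation 1.2. Each $\psi_q$ is a uniform limit on $I$ of staircase-like functions of type $\sigma$, and Lebesgue almost every $w=(w_1,\dots,w_n)\in I^n$ has the following property. For every continuous $f:I^n\to\mathbb R$ there is a continuous $\varphi:\mathbb R\to\mathbb R$, which is a uniform limit on $\mathbb R$ of staircase-like functions of type $\sigma$, such that equation 1.1 holds at every point of $I^n$.*

**Theorem 2.** *Let $n\ge2$, let $\sigma$ be any sigmoidal function, let $f:I^n\to\mathbb R$ be continuous, and let $\epsilon>0$. There are staircase-like functions $\tilde\varphi$ and $\tilde\psi_{pq}$ of type $\sigma$ such that, for every $x\in I^n$,*

$$\left|f(x)-\sum_{q=0}^{2n}\tilde\varphi\left[\sum_{p=1}^n\tilde\psi_{pq}(x_p)\right]\right|<\epsilon .$$

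Theorem 1 of Kůrková (1991) follows from the first statement on taking $w_{pq}=w_p$. Her Theorem 2 follows from the second.

In the proofs, $|u|$ is the maximum norm of $u\in\mathbb R^n$ and $\|f\|$ is the supremum norm. Put

$$\Psi_q(x)=(\psi_q(x_1),\dots,\psi_q(x_n)).$$

The maps $\Psi_q$ are homeomorphisms of $I^n$ onto the pairwise disjoint cubes $[2q,2q+1]^n$, and the inner sums in equation 1.1 are the numbers $w\cdot\Psi_q(x)$. For $k\ge1$, let $V_k$ be the set of all $\Psi_q(y)$ with $0\le q<m$ and $y\in\{0,\,m^{-k},\,\dots,\,1-m^{-k}\}^n$. It has $m^{nk+1}$ points.

**Lemma 1.** *Let $x\in I^n$ and $k\ge1$. For all but at most $n$ values of $q$, there is $v\in V_k$ with $|\Psi_q(x)-v|\le a^{2k}$.*

*Proof.* Expand each $x_p$ in base $m$, writing $1$ with all digits equal to $m-1$, and let $y_p$ be its truncation to $k$ digits. Discard $q$ if, for some $p$, more than half of these $k$ digits equal $q$. Each $p$ discards at most one value. For any remaining $q$ and every $p$, at least $k/2$ of the digits differ from $q$, so

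$$0\le\psi_q(x_p)-\psi_q(y_p)\le\Pr(X_q\text{ begins with these }k\text{ digits})\le (a^4)^{k/2}=a^{2k}.$$

Take $v=\Psi_q(y)$. ∎

**Lemma 2.** *For almost every $w\in I^n$ there are infinitely many $k$ such that*

$$|w\cdot v-w\cdot v'|\ge a^k\,|v-v'|\qquad\text{for all }v,v'\in V_k. \tag{1.3}$$

*Proof.* Given $v\ne v'$, choose $p$ with $|v_p-v'_p|=|v-v'|$. When the other weights are fixed, the inequality for this pair fails only for $w_p$ in an interval of length $2a^k$. There are fewer than $\frac12m^{2nk+2}$ unordered pairs. Hence the set $B_k$ of those $w\in I^n$ for which inequality 1.3 fails has volume at most $m^{2nk+2}a^k\le m^{2-k}$. This tends to zero, so each set $\bigcap_{k\ge j}B_k$ has measure zero, and so does their union over $j$. ∎

From now on, fix any $w$ with the property in Lemma 2. This choice does not involve $f$ or $\sigma$.

**Lemma 3.** *For every continuous $f:I^n\to\mathbb R$ there is a continuous $g:\mathbb R\to\mathbb R$ with $\|g\|\le\|f\|$ and*

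$$\left\|f-\frac1m\sum_{q=0}^{m-1}g(w\cdot\Psi_q)\right\|\le\left(1-\frac1{2m}\right)\|f\|.$$

*Proof.* We may assume $\|f\|=1$. Put $\eta=1/(6m)$. The rule $F(\Psi_q(x))=f(x)$ defines a continuous function $F$ on the union of the cubes $[2q,2q+1]^n$. Since $F$ is bounded and uniformly continuous, there is $L>0$ such that, throughout this union,

$$|F(u)-F(v)|\le\eta+L|u-v|. \tag{1.4}$$

Choose $k$ satisfying inequality 1.3 and so large that $L(na^k+a^{2k})\le\eta$. The *nodes* $w\cdot v$, $v\in V_k$, are distinct. Let $g$ equal $F(v)$ at the node $w\cdot v$, be affine between consecutive nodes, and be constant beyond the extreme ones. Then $\|g\|\le1$, and

$$|g(t)-F(v)|\le\eta+La^{-k}\,|t-w\cdot v|\qquad\text{for all }v\in V_k,\ t\in\mathbb R. \tag{1.5}$$

Indeed, when $t$ is a node this follows from inequalities 1.3 and 1.4. It persists between consecutive nodes, where both $g$ and the right side are affine. It also persists beyond the extreme nodes, where $g$ is constant and the right side grows.

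Now let $x\in I^n$. If $u=\Psi_q(x)$ is within $a^{2k}$ of some $v\in V_k$, then $|w\cdot u-w\cdot v|\le na^{2k}$, and inequalities 1.5 and 1.4 give

$$|g(w\cdot u)-f(x)|\le|g(w\cdot u)-F(v)|+|F(v)-F(u)|\le2\eta+L(na^k+a^{2k})\le3\eta .$$

By Lemma 1 there are at most $n$ other values of $q$, and for them the left side is at most $2$. Therefore

$$\sum_{q=0}^{m-1}|g(w\cdot\Psi_q(x))-f(x)|\le3\eta m+2n=2n+\tfrac12\le m-\tfrac12 .$$

Divide by $m$. ∎

The sigmoidal function enters only through the next fact.

**Lemma 4.** *For any sigmoidal $\sigma$, every continuous $h:\mathbb R\to\mathbb R$ with compact support is a uniform limit on $\mathbb R$ of staircase-like functions of type $\sigma$.*

*Proof.* Given $\epsilon>0$, choose $\delta>0$ such that $|h(s)-h(t)|\le\epsilon$ whenever $|s-t|\le\delta$. The numbers $c_i=h(i\delta)-h((i-1)\delta)$, $i\in\mathbb Z$, satisfy $|c_i|\le\epsilon$, and only finitely many are nonzero. If $H$ is the indicator function of $[0,\infty)$, then

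$$\sum_ic_iH(t-i\delta)=h(\delta\lfloor t/\delta\rfloor),$$

which is within $\epsilon$ of $h(t)$. Replace each $H(t-i\delta)$ by $\sigma(\lambda(t-i\delta))$, where $\lambda>0$. At most one $i$ has $|t-i\delta|<\delta/2$, and its term changes by at most $\epsilon$. The other terms change in total by at most

$$\Big(\sum_i|c_i|\Big)\sup_{|s|\ge\lambda\delta/2}|\sigma(s)-H(s)|,$$

which is below $\epsilon$ for large $\lambda$. The resulting staircase-like function is within $3\epsilon$ of $h$ everywhere. ∎

*Proof of Theorem 1.* Put $f_0=f$. Given $f_j$, take $g_j$ from Lemma 3 and put

$$f_{j+1}=f_j-\frac1m\sum_{q=0}^{m-1}g_j(w\cdot\Psi_q).$$

Then $\|g_j\|\le\|f_j\|\le(1-\frac1{2m})^j\|f\|$. So the series $\varphi=\frac1m\sum_{j\ge0}g_j$ converges uniformly to a continuous function, and

$$\sum_{q=0}^{m-1}\varphi(w\cdot\Psi_q)=\sum_{j\ge0}(f_j-f_{j+1})=f .$$

This is equation 1.1. It involves $\varphi$ only on $[0,2mn]$, so we may alter $\varphi$ outside this interval to make it a continuous function with compact support. Each $\psi_q$ also extends to such a function. Lemma 4 applies to all of them. ∎

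*Proof of Theorem 2.* Take $m=2n+1$ and the representation just obtained. As $\varphi$ is uniformly continuous, there is $\delta>0$ such that $|\varphi(s)-\varphi(t)|<\epsilon/(2m)$ whenever $|s-t|\le\delta$. Choose staircase-like functions $\tilde\varphi$ within $\epsilon/(2m)$ of $\varphi$ on $\mathbb R$ and $\tilde\psi_q$ within $\delta/n$ of $\psi_q$ on $I$. Put $\tilde\psi_{pq}=w_p\tilde\psi_q$. Each inner sum $s$ in equation 1.1 is thereby replaced by a number $\tilde s$ with $|\tilde s-s|\le\delta$, and

$$|\tilde\varphi(\tilde s)-\varphi(s)|\le|\tilde\varphi(\tilde s)-\varphi(\tilde s)|+|\varphi(\tilde s)-\varphi(s)|<\epsilon/m .$$

Sum over the $m$ terms. ∎

The saving over the category proof has a single source. That proof makes the inner functions exactly constant on small intervals. Such functions can serve only down to one scale, so a limiting argument is needed to reconcile all scales. Here the inner functions need only be nearly constant, and those of equation 1.2 have this property at every scale from the start.

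In exchange, the weights are generic. The category proof accepts any rationally independent weights and does not name the inner functions, whereas we name the inner functions and do not name a particular $w$. In network terms, the inner functions can be fixed by a formula and the $n$ weights drawn once, uniformly from $I^n$. With probability one, every continuous function on the cube can then be represented by adjusting the outer function alone. We have not tried to improve Kůrková's separate estimate of the number of sigmoidal units needed for a given accuracy.
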